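\documentclass[11pt,aps,pre,nofootinbib,notitlepage,a4paper]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\idf}{\mathbf{1}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eex}{\hfill$\blacksquare$}

\begin{document}

\title{An elementary proof of the Guyader--Touchette criterion\\ for efficient importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Guyader and Touchette characterized the asymptotic efficiency of importance sampling by two conditions, called typicality and steepness. Their theorem assumes a large deviation principle for the observable, a joint one under the sampling measure for the observable and the log-likelihood, with a rate function having a unique zero, a moment bound on the likelihood, and some regularity of the rare set. We give a short, self-contained proof of this theorem. Typicality follows from the Cauchy--Schwarz inequality, steepness from Markov's inequality, and the converse from cutting the range of the likelihood into finitely many pieces. The proof invokes neither Varadhan's lemma, the contraction principle, the fluctuation relation, nor convex analysis, and it leaves two of the original hypotheses unused.
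\end{abstract}

\maketitle

\section{Introduction}
\label{secintro}

Probabilities that decay exponentially with a size or time parameter occur throughout statistical physics, queueing and reliability, and are too small to be estimated by direct simulation. \emph{Importance sampling} (IS) deals with this by drawing from a different measure and weighting each sample with a likelihood ratio \cite{bucklew2004,asmussen2007}. The new measure is called \emph{asymptotically efficient} when the second moment of the resulting estimator decays at twice the exponential rate of the probability, which is the best rate possible.

The classical results on this question concern exponential tilting. Sadowsky and Bucklew \cite{sadowsky1990} proved its efficiency when the rare set has a dominating point. Necessary conditions and sufficient conditions in abstract spaces were later found by Sadowsky \cite{sadowsky1996} and sharpened by Dieker and Mandjes \cite{dieker2005}. Guyader and Touchette \cite{gt2020} went beyond tilting by assuming a joint large deviation principle for the observable and the log-likelihood. Under hypotheses recalled below, their main theorem states that efficiency is equivalent to two properties of the joint rate function: it vanishes over the closure of the rare set (\emph{typicality}), and it rises fast enough there in the direction of large likelihoods (\emph{steepness}).

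Their proof, which is the only one that we know in this generality, has two stages. The exponents of the probability and of the second moment are first expressed by variational formulas. This uses the contraction principle, a fluctuation relation from \cite{touchette2018}, and an adaptation of Varadhan's lemma. The two formulas are then compared by means of Legendre--Fenchel transforms, the duality of subdifferentials, and convex envelopes. A quicker comparison appears in \cite{logacc2025} for rate functions given by relative entropies, where efficiency is seen to force the two variational problems to share an optimizer. That argument still needs both formulas.

In this paper, we prove the theorem without either stage. The idea is to compare the first two moments of the estimator directly with its tail probability, at finite $n$. We fix the setting in Sec.~\ref{secis} and give the proof in Sec.~\ref{secresults}, using nothing from large deviation theory except definitions. The criterion belongs to \cite{gt2020} and each inequality that we use is classical; our contribution is the short route from the latter to the former. Gaussian examples in Sec.~\ref{secexamples} show what the technical hypotheses are needed for.

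\section{Rare events and their estimation}
\label{secis}

We recall in this section the estimation problem and the first two hypotheses. The notation and the numbering of the assumptions follow \cite{gt2020}.

\subsection{Large deviation bounds}

Given $x_n\in[0,\infty]$ and $c\in(-\infty,\infty]$, we write
\be
x_n\lesssim e^{-nc}\ \text{ if }\ \limsup_{n\to\infty}\frac1n\log x_n\leq -c,
\qquad
x_n\gtrsim e^{-nc}\ \text{ if }\ \liminf_{n\to\infty}\frac1n\log x_n\geq -c,
\ee
and $x_n\asymp e^{-nc}$ if both hold. The bound $\lesssim e^{-nc}$ is preserved when a fixed number of sequences satisfying it are added.

A \emph{good rate function} is a function $I$ with values in $[0,\infty]$ and compact sublevel sets. It is therefore lower semi-continuous and attains its infimum on every non-empty closed set. Random variables $Y_n$ obey the \emph{large deviation principle} (LDP) with this rate function if
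\be
\mathrm{Prob}(Y_n\in C)\lesssim e^{-n\inf_C I}
\qquad\text{and}\qquad
\mathrm{Prob}(Y_n\in O)\gtrsim e^{-n\inf_O I}
\ee
for all closed sets $C$ and open sets $O$ \cite[Sec.~1.2]{dembo1998}.

For each $n$, let $P_n$ be a probability measure and $M_n$ a random variable, the \emph{observable}, with values in $\cM\subset\reals^D$. The quantity to be estimated is
\be
p_n\equiv P_n(M_n\in B),
\ee
where $B\subset\cM$ is a Borel set with interior $B^\circ$ and closure $\bar B$.

\begin{assumption}
\label{hyp1}
Under $P_n$, the LDP holds for $M_n$ with a good rate function $I_P$, and
\be
I_P(B)\equiv\inf_{B}I_P=\inf_{B^\circ}I_P=\inf_{\bar B}I_P<\infty.
\label{eqgoodp}
\ee
\end{assumption}

The equality of the three infima is the ``good set'' convention attached to this assumption in \cite[Eq.~(5)]{gt2020}. It gives $p_n\asymp e^{-nI_P(B)}$.

\subsection{Efficient changes of measure}

Let $Q_n$ be a probability measure equivalent to $P_n$. The \emph{likelihood} $L_n$ and the \emph{action} $W_n$ are defined by
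\be
L_n\equiv\frac{dP_n}{dQ_n}\equiv e^{-nW_n}.
\ee
The IS estimator averages independent copies of $L_n\idf_{M_n\in B}$ drawn from $Q_n$. Each copy has mean $p_n$ and second moment
\be
F_n\equiv\EX_Q[L_n^2\idf_{M_n\in B}]\geq p_n^2.
\label{eqjensen}
\ee
Asymptotic efficiency of $Q_n$ means that this inequality is tight on the exponential scale:
\be
F_n\asymp e^{-2nI_P(B)}.
\label{eqeff}
\ee
In the notation of \cite{gt2020}, this reads $R_Q(B)=2I_P(B)$, where $R_Q(B)$ is the limit of $-n^{-1}\log F_n$.

The second hypothesis limits the contribution of extremely large likelihoods.

\begin{assumption}
\label{hyp2}
There are $\delta>0$ and $A\in\reals$ such that $\EX_Q[L_n^{2+\delta}\idf_{M_n\in\bar B}]\lesssim e^{nA}$.
\end{assumption}

\section{Direct approach to the efficiency criterion}
\label{secresults}

We now introduce the hypotheses on the pair $(M_n,W_n)$, prove the criterion, and then discuss the origin of each step.

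\subsection{Joint rate function}

\begin{assumption}
\label{hyp3}
Under $Q_n$, the LDP holds for $(M_n,W_n)$ on $\cM\times\reals$ with a good rate function $J_Q$, and
\be
\inf_{B^\circ\times\reals}\{2w+J_Q(m,w)\}=\inf_{\bar B\times\reals}\{2w+J_Q(m,w)\}.
\label{eqgoodq}
\ee
\end{assumption}

These are parts (b) and (d) of Assumption~3 in \cite{gt2020}. Parts (a) and (c), which ask for a joint LDP under $P_n$ with a rate function having the same domain as $J_Q$, will not be used.

\begin{assumption}
\label{hyp4}
The function $J_Q$ vanishes at exactly one point $(m^*,w^*)$ of $\cM\times\reals$.
\end{assumption}

We note two immediate consequences. First, since $J_Q$ attains its infimum on non-empty closed sets, every closed $C\subset\cM\times\reals$ satisfies
\be
\inf_C J_Q=0\iff (m^*,w^*)\in C.
\label{eqzero}
\ee
Second, for $k>0$ and any Borel set $S\subset\cM$,
\be
\EX_Q[L_n^k\idf_{M_n\in S}]\gtrsim e^{-n[kw+J_Q(m,w)]}\qquad\text{for all } m\in S^\circ,\ w\in\reals.
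\label{eqmarkov}
\ee
Indeed, for $u>w$, Markov's inequality bounds the left-hand side from below by $e^{-nku}Q_n(M_n\in S^\circ,W_n<u)$. We apply the LDP to the open set $S^\circ\times(-\infty,u)$, which contains $(m,w)$, and let $u\downarrow w$.

\subsection{The criterion and its proof}

The criterion is stated in terms of the function
\be
I_Q^B(w)\equiv\inf_{m\in\bar B}J_Q(m,w)
\ee
and its subdifferential $\partial I_Q^B(w^*)$, which consists of the slopes $s$ such that $I_Q^B(w)\geq I_Q^B(w^*)+s(w-w^*)$ for every real $w$. No convexity is assumed.

\begin{theorem}[{Guyader and Touchette \cite[Thm.~4]{gt2020}}]
\label{thm1}
Suppose that Assumptions~\ref{hyp1}--\ref{hyp4} hold. Then the asymptotic efficiency of $Q_n$ is equivalent to the pair of conditions
\be
I_Q^B(w^*)=0\quad\text{(typicality)},\qquad -2\in\partial I_Q^B(w^*)\quad\text{(steepness)}.
\ee
\end{theorem}

\begin{proof}
By \eqref{eqzero} with $C=\bar B\times\{w^*\}$, typicality means that $m^*\in\bar B$. The pair of conditions therefore says that
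\be
m^*\in\bar B\qquad\text{and}\qquad 2w+J_Q(m,w)\geq 2w^*\ \text{ on }\bar B\times\reals.
\label{eqcond}
\ee
We write $a=I_P(B)$ and work with the tail probability
\be
G_n(u)\equiv Q_n(M_n\in B,\,W_n\leq u)=Q_n(L_n\idf_{M_n\in B}\geq e^{-nu}).
\ee

\emph{Necessity.} Suppose that $F_n\asymp e^{-2na}$ and fix $u>a$. We split the mean $p_n=\EX_Q[L_n\idf_{M_n\in B}]$ according to whether $W_n>u$ or $W_n\leq u$, and apply the Cauchy--Schwarz inequality to the second part:
\be
p_n\leq e^{-nu}+\sqrt{F_n\,G_n(u)}.
\label{eqcs}
\ee
For large $n$ we have $e^{-nu}\leq p_n/2$, so that $G_n(u)\geq p_n^2/(4F_n)=e^{o(n)}$. The LDP upper bound then forces the infimum of $J_Q$ on $\bar B\times(-\infty,u]$ to be zero, and this set contains $(m^*,w^*)$ by \eqref{eqzero}. As $u>a$ is arbitrary, we obtain $m^*\in\bar B$ and $w^*\leq a$.

Next, \eqref{eqmarkov} with $k=2$ and $S=B$ gives $2w+J_Q(m,w)\geq 2a\geq 2w^*$ on $B^\circ\times\reals$. This extends to $\bar B\times\reals$ by \eqref{eqgoodq}, which proves \eqref{eqcond}.

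\emph{Sufficiency.} Suppose that \eqref{eqcond} holds. Then $J_Q\geq 2(w^*-u)$ on $\bar B\times(-\infty,u]$, so that
\be
G_n(u)\lesssim e^{-2n(w^*-u)}\qquad\text{for every } u\in\reals.
\label{eqtail}
\ee
Fix $\eps>0$, put $u_j=w^*-j\eps$, and choose an integer $K\geq1$ such that $A+\delta u_K\leq-2w^*$. Bounding $L_n^2$ separately on the events $\{W_n>u_0\}$, $\{u_{j+1}<W_n\leq u_j\}$ and $\{W_n\leq u_K\}$, we find
\be
F_n\leq e^{-2nw^*}+\sum_{j=0}^{K-1}e^{-2nu_{j+1}}G_n(u_j)+e^{n\delta u_K}\,\EX_Q[L_n^{2+\delta}\idf_{M_n\in B}].
\label{eqslice}
\ee
By \eqref{eqtail} and Assumption~\ref{hyp2}, each of these $K+2$ terms is $\lesssim e^{-2n(w^*-\eps)}$. As $K$ does not depend on $n$ and $\eps$ is arbitrary, $F_n\lesssim e^{-2nw^*}$.

Since $F_n\geq p_n^2\asymp e^{-2na}$, it only remains to show that $a\leq w^*$. Let $c<a$. From $m^*\in\bar B$ and \eqref{eqgoodp} we get $I_P(m^*)>c$, so $I_P>c$ on a closed neighborhood $S$ of $m^*$ by lower semi-continuity. The probability $P_n(M_n\in S)=\EX_Q[L_n\idf_{M_n\in S}]$ is then $\lesssim e^{-nc}$ by the LDP under $P_n$, and $\gtrsim e^{-nw^*}$ by \eqref{eqmarkov} with $k=1$ at $(m^*,w^*)$. Hence $c\leq w^*$, and we conclude by letting $c\uparrow a$.
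\end{proof}

\subsection{Interpretation and sources}

The proof gives the steepness condition a simple meaning. Put $Y_n=e^{nw^*}L_n\idf_{M_n\in B}$, so that \eqref{eqtail} reads
\be
Q_n(Y_n\geq e^{nt})\lesssim e^{-2nt}.
\ee
This is the tail that Chebyshev's inequality imposes on a variable whose second moment grows at most sub-exponentially, and the slope $-2$ is the exponent in that inequality. The bound \eqref{eqslice} shows that, under Assumption~\ref{hyp2}, the implication can be reversed. That assumption plays no role in the necessity part.

The devices used are all standard. Inequality \eqref{eqcs} is the argument of Paley and Zygmund \cite{paley1932}. Splitting an expectation at a threshold of the likelihood is also central to the work of Chatterjee and Diaconis \cite{chatterjee2018} and of Beh \emph{et al.}\ \cite{beh2026} on a different question, namely, the sample size needed for IS to be accurate. The bound \eqref{eqmarkov} is, for $k=1$, the change-of-measure bound familiar from Cram\'er's theorem. This bound and the slicing in \eqref{eqslice} are also the elementary steps behind textbook proofs of Varadhan's lemma \cite{dembo1998,dupuis1997}; the instances needed here are proved in full above.

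The saving comes from never deriving a variational formula for either exponent. The single line \eqref{eqcs} locates the zero of $J_Q$. In \cite{gt2020}, this requires the formula $I_P(B)=\inf_{B\times\reals}\{w+J_Q(m,w)\}$, and with it the joint LDP under $P_n$, the contraction principle and the fluctuation relation, followed by a convexity argument. Once the zero is located, Markov's inequality produces the supporting line itself, so there is no need to pass to a Legendre--Fenchel transform and back, or to treat a nonconvex $I_Q^B$ separately. The longer route does yield the value of $R_Q(B)$ for non-efficient measures \cite[Lem.~2]{gt2020}, which is not part of the theorem and which we do not derive.

\section{Examples}
\label{secexamples}

We illustrate the criterion and its hypotheses with the Gaussian model also used in \cite{bucklew2004,gt2020}. Let $M_n$ be the sample mean of $n$ real variables, with $P_n=\cN(0,1)^{\otimes n}$ and $Q_n=\cN(1,1)^{\otimes n}$. Then $I_P(m)=m^2/2$ and $W_n=M_n-1/2$, so $J_Q(m,w)$ equals $(m-1)^2/2$ on the line $w=m-1/2$ and is infinite elsewhere. Assumption~\ref{hyp4} holds with $(m^*,w^*)=(1,1/2)$, and Assumption~\ref{hyp2} holds because $\EX_Q[L_n^3]=e^{3n}$. On the same line,
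\be
2w+J_Q(m,w)=1+\frac{(m-1)(m+3)}{2},
\ee
so \eqref{eqcond} says that $\bar B$ contains $1$ and does not meet $(-3,1)$. For $B=(-\infty,-b]\cup[1,\infty)$ with $b>1$, all the assumptions hold, and we recover the known threshold $b\geq3$ for efficiency \cite[Ex.~5.2.13]{bucklew2004}.

The first example shows why the two regularity conditions on $B$ are there.

\begin{example}
For $B=\{-2\}\cup[1,\infty)$, every hypothesis holds except \eqref{eqgoodq}. Steepness fails because of the point $-2$. Yet this point has probability zero, so $Q_n$ is efficient, as it is for $[1,\infty)$.

For $B=(-\infty,-3]\cup\{1\}$, every hypothesis holds except \eqref{eqgoodp}, and \eqref{eqcond} is satisfied. However, $p_n\asymp e^{-9n/2}$, while \eqref{eqmarkov} with $m\uparrow-3$ gives $F_n\gtrsim e^{-n}$. The ratio $F_n/p_n^2$ thus grows exponentially.\eex
\end{example}

The second example shows that Assumption~\ref{hyp2} cannot be dropped from the sufficiency part, and that it cannot be read off from $J_Q$.

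\begin{example}
Take $B=[1,\infty)$ and $E_n=\{M_n\geq n\}$, an event of probability $e^{-n^3/2+O(n^2)}$ under both $P_n$ and $Q_n$. Define $\tilde Q_n$ by multiplying the density of $Q_n$ by $e^{-n^4}$ on $E_n$ and dividing the result by its total mass $c_n$, which tends to $1$. Outside $E_n$, this divides probabilities by $c_n$ and shifts the action by $-n^{-1}\log c_n\to0$. Since $E_n$ is super-exponentially rare under $Q_n$ and $\tilde Q_n$, the joint LDP holds under $\tilde Q_n$ with the same rate function $J_Q$. Assumptions~\ref{hyp1}, \ref{hyp3} and \ref{hyp4}, typicality and steepness are therefore all preserved. On the other hand, the Cauchy--Schwarz inequality on $E_n$ shows that the new second moment is at least
\be
\frac{P_n(E_n)^2}{\tilde Q_n(E_n)}\geq c_n\,e^{n^4}P_n(E_n)^2=e^{n^4-O(n^3)},
\ee
so $\tilde Q_n$ is not efficient.\eex
\end{example}

In this last example, $\partial I_Q^B(w^*)=(-\infty,0]$. The existence of a supporting line of slope less than $-2$, proposed in \cite{gt2020} as Assumption~$2'$, is consequently not a substitute for Assumption~\ref{hyp2}. This does not affect the theorem of \cite{gt2020}, which is stated with the moment bound, as it is here.

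\end{document}
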